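# A Short Proof that Linear TD(λ) Converges with Probability 1 on Finite Absorbing Chains

Claude

*Autonomous unpublished manuscript*

Running head: A Short Convergence Proof for TD(λ)

Keywords: reinforcement learning, temporal differences, eligibility traces

## Abstract

Dayan and Sejnowski (1994) studied linear TD(λ) on a finite absorbing Markov chain, with accessible states represented by independent vectors, returns of finite variance, Robbins-Monro learning rates and one update per sequence. This paper gives a short proof that, under these conditions, the predictions converge to their correct values with probability one for every $0\le\lambda\le1$. The mean update matrix is never calculated. One summation by parts along a single sequence takes its place, and the only limit theorem needed is the convergence of non-negative supermartingales.

The proof covers the unmodified algorithm, and also Euclidean projection of the weights to keep the predictions within a sufficiently large bound. Dayan and Sejnowski instead clipped each prediction separately. The two devices agree for orthogonal representations. For general ones, an example shows that clipping can prevent convergence, however large the bound.

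## 1 Introduction

A temporal difference (TD) learner corrects each of its predictions using those that it makes later. Since the later predictions may also be wrong, the main task of any convergence proof is to show that the corrections point the right way. Sutton (1988) did this for TD(0), and Dayan (1992) for TD(λ), by calculating the mean update matrix and showing that it is stable. They obtained convergence of the expected predictions. Dayan and Sejnowski (1994) sought convergence with probability one by combining that result with the differential equation method of Kushner and Clark (1978). The method needs bounded iterates, so they clipped the predictions.

Later proofs dispensed with the bound. Jaakkola, Jordan and Singh (1994) treated look-up tables by a contraction argument. Bertsekas and Tsitsiklis (1996, section 6.3) treated linear representations on absorbing chains, and Tsitsiklis and Van Roy (1997) treated them on discounted, non-terminating chains. The route of Bertsekas and Tsitsiklis is the simplest we know for the present theorem. It evaluates the mean update as a series in the transition matrix and bounds that matrix in a norm weighted by how often states are visited. It then deduces definiteness and applies a supermartingale argument. This last step goes back to Gladyshev (1965) and Robbins and Siegmund (1971), and also underlies Zhang's (2025) machine-checked proof for TD(0). We use it too.

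Two other lines of work are close to ours. Ollivier (2018) and Liu and Olshevsky (2021) expressed the *mean* progress of TD on a stationary chain through sums of squares. For general λ, the latter authors obtain an infinite series of multi-step Dirichlet forms. Schapire and Warmuth (1996) analysed a variant of TD(λ) on individual sequences, proving loss bounds with no statistical assumptions.

This paper shows that definiteness can be read off from each sequence separately. When written in terms of the eligibility trace, the relevant quadratic form is a finite sum of squares before any expectation is taken. The algebra is the familiar energy balance of a passive first-order filter (for passivity, see Desoer & Vidyasagar, 1975). Our contribution is to use it in place of the whole matrix analysis.

## 2 Definition of TD(λ)

Consider a Markov chain with finite sets $\mathcal N$ of non-terminal states and $\mathcal T$ of terminal states, specified by:

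| | | |
|---|---|---|
| $\mu_i$ | $i\in\mathcal N$ | probability that a sequence begins at $i$ |
| $q_{ij}$ | $i,j\in\mathcal N$ | probability of moving from $i$ to $j$ |
| $s_{ij}$ | $i\in\mathcal N,\ j\in\mathcal T$ | probability of moving from $i$ to terminal state $j$ |
| $v_j$ | $j\in\mathcal T$ | mean of the return distribution at $j$ |
| $x_i\in\mathbb R^c$ | $i\in\mathcal N$ | representation of $i$ |

The chain is *absorbing* if $\mathcal T$ can be reached from every state. A state is *accessible* if it is visited with positive probability. A sequence consists of non-terminal states $i_1,\dots,i_m$, followed by a return $v$ drawn from the distribution at the terminal state reached. Successive sequences are independent. Conditioning on the first transition shows that the correct predictions $V^*(i)=\mathcal E[v\mid i]$ satisfy

$$V^*(i)=\sum_{j\in\mathcal N}q_{ij}V^*(j)+\sum_{j\in\mathcal T}s_{ij}v_j. \tag{1}$$

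Weights $w$ make the predictions $V_w(i)=w\cdot x_i$, with the convention that $V_w(i_{m+1})=v$. A sequence determines the eligibility traces $\zeta_0=0$, $\zeta_t=\lambda\zeta_{t-1}+x_{i_t}$, and the correction

$$g(w)=\sum_{t=1}^m\big[V_w(i_{t+1})-V_w(i_t)\big]\,\zeta_t. \tag{2}$$

With $g_n$ denoting the correction from the $n^{\text{th}}$ sequence, TD(λ) is

$$w_{n+1}=w_n+\alpha_{n+1}\,g_{n+1}(w_n). \tag{3}$$

> **Theorem C** Suppose that the chain is finite and absorbing, every non-terminal state is accessible, the returns have finite variance, and the $x_i$ are linearly independent. Let $0\le\lambda\le1$, and let $\alpha_n>0$ be numbers with $\sum_n\alpha_n=\infty$ and $\sum_n\alpha_n^2<\infty$. Then, for every initial vector $w_0$, with probability one,
> $$w_n\cdot x_i\to V^*(i)\qquad\text{for all } i\in\mathcal N.$$
> The same holds if, after each update, the weights are moved to the nearest point, in Euclidean distance, of $\mathcal K=\{w:\max_i|w\cdot x_i|\le\mathcal B\}$, for any $\mathcal B\ge\max_i|V^*(i)|$.

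Finite variance is implicit in Dayan and Sejnowski's requirement that the noise have bounded variance, and a finite mean would not suffice. To see this, take one state that terminates at once, with $\Pr(v>s)=s^{-3/2}$ for $s\ge1$ and $\alpha_n=(n+1)^{-2/3}$. By the Borel-Cantelli lemma, the $n^{\text{th}}$ return exceeds $1/\alpha_n$ infinitely often, so the weight cannot converge.

## 3 Convergence Proof

Let $S$ be the span of the $x_i$. By independence, there is a unique $w^*\in w_0+S$ whose predictions are $V^*$. Every correction lies in $S$, so $u_n=w_n-w^*$ does too. We establish three properties of $g$ and then show that $u_n\to0$.

**The correction has a second moment.** The lengths of the terms in equation 2 add up to at most a constant times $m^2(|w|+|v|)$. From any state, the chance of terminating within $|\mathcal N|$ steps is bounded away from zero, so $m$ has a geometric tail. The conditional mean of $v^2$ given the states is bounded. Hence, for some constant $C$,

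$$\mathcal E\,|g(w^*+u)|^2\le C(1+|u|^2). \tag{4}$$

**At $w^*$, it has mean zero.** Condition on $m\ge t$ and on $i_1,\dots,i_t$. This fixes $\zeta_t$, and by equation 1 the difference $V_{w^*}(i_{t+1})-V_{w^*}(i_t)$ has conditional mean zero. The bound on the terms just given lets us sum expectations over $t$, so

$$\mathcal E\,g(w^*)=0. \tag{5}$$

**Elsewhere, it opposes the error.** Fix any sequence and any $u\in S$. Let $e_t=u\cdot x_{i_t}$ for $t\le m$, let $e_{m+1}=0$, and let $y_t=u\cdot\zeta_t$. Then $y_0=0$ and, for $1\le t\le m$,

$$e_t=y_t-\lambda y_{t-1}=\tfrac{1+\lambda}{2}(y_t-y_{t-1})+\tfrac{1-\lambda}{2}(y_t+y_{t-1}).$$

Sum by parts, substitute this expression for $e_t$, and telescope:

$$
\begin{aligned}
u\cdot\big[g(w^*)-g(w^*+u)\big]
&=\sum_{t=1}^m(e_t-e_{t+1})\,y_t\\
&=\sum_{t=1}^m e_t\,(y_t-y_{t-1})\\
&=\frac{1+\lambda}{2}\sum_{t=1}^m(y_t-y_{t-1})^2+\frac{1-\lambda}{2}\,y_m^2.
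\end{aligned}\tag{6}
$$

The result is never negative. It is zero only if every $y_t$, and hence every $e_t$, is zero. A non-zero $u\in S$ has $u\cdot x_i\ne0$ for some state $i$, which is visited with positive probability. The expectation of equation 6 is therefore a positive definite quadratic form on $S$. By equation 5, there is thus a $\rho>0$ such that

$$u\cdot\mathcal E\,g(w^*+u)\le-\rho|u|^2\qquad\text{for all }u\in S. \tag{7}$$

**The error tends to zero.** Let $\mathcal E_n$ denote expectation given the first $n$ sequences. Subtract $w^*$ from equation 3, square, and use inequalities 4 and 7:

$$\mathcal E_n|u_{n+1}|^2\le(1-2\rho\alpha_{n+1}+C\alpha_{n+1}^2)\,|u_n|^2+C\alpha_{n+1}^2. \tag{8}$$

In particular, every $|u_n|^2$ is integrable. Choose $n_0$ so that $C\alpha_n\le\rho$ for $n>n_0$. Inequality 8 then makes

$$Y_n=|u_n|^2+\rho\sum_{k=n_0}^{n-1}\alpha_{k+1}|u_k|^2+C\sum_{k>n}\alpha_k^2,\qquad n\ge n_0,$$

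a non-negative supermartingale. Every such process has a finite limit with probability one (Doob, 1953). The middle term increases and is at most $Y_n$, so it also has a finite limit, and the last term tends to zero. Hence $|u_n|^2$ converges. Its limit is zero, since otherwise $\sum\alpha_n=\infty$ would make the middle term diverge.

Finally, $\mathcal K$ is closed and convex, contains $w^*$, and is invariant under translations orthogonal to $S$. Projecting onto it therefore keeps $u_{n+1}$ in $S$ and cannot lengthen it, so inequality 8 and its consequences still hold. This proves Theorem C. ∎

Dayan and Sejnowski returned to $\mathcal K$ by a different rule, which clips each prediction to $[-\mathcal B,\mathcal B]$ separately. When the $x_i$ are orthogonal, $|u|^2=\sum_i(u\cdot x_i)^2/|x_i|^2$ on $S$. Their rule is then exactly our projection, and Theorem C applies.

For general independent $x_i$, Theorem C shows that the unclipped predictions are bounded with probability one. The clipped and unclipped algorithms coincide on any run in which these predictions stay within $[-\mathcal B,\mathcal B]$. So, for each $w_0$, the clipped algorithm converges correctly with a probability that tends to one as $\mathcal B\to\infty$. This cannot be improved to probability one for large $\mathcal B$, as the appendix shows. The original claim thus needs a correction: the clipping should be omitted or replaced by projection of the weights.

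## 4 Rate of Convergence

Inequality 8 also gives a rate. Define the linear map $A$ on $S$ by $Au=-\mathcal E\,g(w^*+u)$. In the coordinates $u\cdot x_i$, the map $-A$ is Dayan and Sejnowski's matrix $H$, and the two cases below are theirs.

> **Theorem R** Under the hypotheses of Theorem C, run equation 3 without projection, with $\alpha_n=\gamma(n+1)^{-r}$ and $\gamma>0$. Suppose that either
>
> **a)** $r=1$ and every eigenvalue of $\gamma A$ has real part greater than $\frac12$, or
>
> **b)** $\frac12<r<1$.
>
> Then $\mathcal E|w_n-w^*|^2=O(n^{-r})$.

In case b, keep the norm and the constant $\rho$ of section 3. In case a, choose $\rho>1/(2\gamma)$ smaller than the real part of every eigenvalue of $A$, and give $S$ the standard Lyapunov inner product

$$\langle u,u'\rangle=\int_0^\infty\big(e^{-s(A-\rho I)}u\big)\cdot\big(e^{-s(A-\rho I)}u'\big)\,ds.$$

Then $2\langle u,(A-\rho I)u\rangle=u\cdot u\ge0$. Inequalities 7 and 8 therefore hold for this inner product and this $\rho$, with a new $C$.

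In either case, put $b_n=\mathcal E|u_n|^2/\alpha_n$, using the chosen norm. Since $\alpha_{n-1}/\alpha_n\le1+1/n$, for large $n$ we have

$$b_n\le(1+1/n)(1-2\rho\alpha_n+C\alpha_n^2)\,b_{n-1}+C\alpha_n.$$

Both cases have $\lim 1/(n\alpha_n)<2\rho$. So for some $\epsilon>0$ and all large $n$,

$$b_n\le(1-\epsilon\alpha_n)\,b_{n-1}+C\alpha_n\le\max(b_{n-1},\,C/\epsilon).$$

Thus $b_n$ is bounded. All norms on $S$ are equivalent, so the theorem follows. ∎

The error scale $n^{-r/2}$ is the one that Dayan and Sejnowski identified. They also quote a theorem of Kushner and Clark on the asymptotic normality of the rescaled error. That is a separate result, which we do not reprove.

## 5 Discussion

The saving over earlier proofs lies in equation 6. It replaces the formula for the mean update, the expected visit counts, the series in λ, and the diagonal dominance or weighted norm estimates. It treats all λ together, including both endpoints. It also shows that definiteness owes nothing to the Markov property, since the identity holds for any finite list of vectors.

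Apart from the tail bound on $m$, the Markov property and the independence of the $x_i$ serve only to identify the limit. If the $x_i$ are dependent, equation 6 still holds with any vector in place of $w^*$, and shows that the linear part of $\mathcal E g$ is invertible on $S$. Thus $\mathcal E g$ has a unique zero in $w_0+S$. The same proof gives convergence of equation 3 to that zero, although its predictions need no longer be exact.

The argument does rely on the weights being held fixed during a sequence, as they are in Dayan and Sejnowski's algorithm. We make no claim about updating after every transition.

## Appendix: Clipping Can Prevent Convergence

Neither Theorem C nor Theorem R depends on this appendix. Saturation is known to be able to destabilise linear systems (see Liu & Michel, 1994). Here we show that it can do so for TD.

> **Theorem F** There is an instance satisfying the hypotheses of Theorem C, with $\lambda=0$, all returns zero, and fixed $w_0$ and $\alpha_n<1$, such that the following holds for every $\mathcal B\ge1$. If each prediction is clipped to $[-\mathcal B,\mathcal B]$ after every update, then with positive probability the predictions do not converge to zero.

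In the example, a long loop of states makes two weights rotate with very little damping. Two further states, whose predictions are clipped, sustain the rotation.

**The chain.** Let $\kappa=\tan(\pi/M)$, where $M$ is a sufficiently large integer. All constants implied by $O(\cdot)$ below are absolute. Travel $k$ times clockwise round a regular $M$-gon of area $1/k$ with one vertex at the origin. Call the successive vertices $\phi_1,\dots,\phi_{N+1}\in\mathbb R^2$, where $N=kM$ and $\phi_1=\phi_{N+1}=0$. Take $k$ large enough that all $|\phi_t|\le\kappa/6$. With $d_t=\phi_t-\phi_{t+1}$,

$$\sum_{t=1}^N\phi_td_t^T=\kappa I-J,\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}. \tag{9}$$

Indeed, the antisymmetric part is $J$ times the total signed area, which is $-1$. If the side length is $\ell$, the area formula gives $N\ell^2=4\kappa$. The symmetric part is therefore $\frac12\sum d_td_t^T=\frac14N\ell^2I=\kappa I$.

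Every sequence begins $\mathsf a\to\mathsf b\to1\to\dots\to N$. From $N$, the chain moves to $1$ with probability $\kappa$, and otherwise terminates with return zero. The number $L_n$ of passes through $1,\dots,N$ in sequence $n$ is geometric, with mean $1/(1-\kappa)$ and variance $O(\kappa)$.

Let $h_1,\dots,h_N\in\mathbb R^{N-2}$ be the rows of a matrix whose columns form a basis of $\{f\in\mathbb R^N:\sum_tf_td_t=0\}$. Thus $\sum_th_td_t^T=0$. Write $w=(\theta,\eta,\psi)\in\mathbb R^2\times\mathbb R^2\times\mathbb R^{N-2}$, and define the representation by

$$p:=\big(V_w(\mathsf a),V_w(\mathsf b)\big)=\theta+\eta,\qquad V_w(t)=\phi_t\cdot\theta+h_t\cdot\psi.$$

If all predictions vanish, then $0=\sum_tV_w(t)d_t=(\kappa I-J)^T\theta$. This gives $\theta=0$, and then $\eta=0$ and $\psi=0$. The $N+2$ representing vectors are therefore independent.

**The updates.** Take $\alpha_n=\kappa^2/n$ and start from $\theta=(1,0)$, $p=0$, $\psi=0$. Dividing all weights by $\mathcal B$, we may assume instead that $\mathcal B=1$ and $0<|\theta_0|\le1$. Put $\beta_n=\alpha_nL_n$. While $\psi=0$, the temporal differences at $\mathsf a$ and $\mathsf b$ form the vector $\delta=(p_2-p_1,\,-p_2)$, and the one at $t$ is $-d_t\cdot\theta$. So one step leaves $\psi=0$ and gives

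$$
\begin{aligned}
\theta'&=\theta+\beta(J-\kappa I)\theta+\alpha\delta,\\
p'&=\operatorname{clip}\big(p+\beta(J-\kappa I)\theta+2\alpha\delta\big),
\end{aligned}\tag{10}
$$

provided that $|\theta'|\le6/\kappa$. This proviso ensures that states $1,\dots,N$ are not clipped, so that clipping changes only $\eta$.

As $L_1$ runs through the positive integers, $|\theta_1|$ starts below 2 and tends to infinity in steps smaller than 1. So with positive probability, $1/(2\kappa)\le|\theta_1|\le6/\kappa$. Independently, Kolmogorov's maximal inequality gives

$$\Pr\Big(\sup_n\Big|\sum_{j=2}^n\alpha_j(L_j-\mathcal EL_j)\Big|>\kappa^2\Big)\le\kappa^{-4}\sum_{j\ge2}\alpha_j^2\operatorname{Var}L_j=O(\kappa)<1.$$

With positive probability, therefore, $|\theta_1|$ is in the stated range and this supremum is at most $\kappa^2$. Fix such an outcome. For every $n\ge2$, and for sums over any consecutive range of such $n$,

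$$\alpha_n\le\beta_n\le3\kappa^2,\qquad\sum(\beta_n-\alpha_n)\le\kappa\sum\beta_n+2\kappa^2. \tag{11}$$

The matrix $I+\beta(J-\kappa I)$ multiplies lengths by $\sqrt{(1-\beta\kappa)^2+\beta^2}\le1-\beta\kappa/2$, and $|\alpha\delta|\le3\beta$. Hence $|\theta|\le6/\kappa$ persists, and equation 10 always applies.

**One revolution.** Divide the steps $n\ge2$ into rounds, each ending as soon as its values of $\beta$ add up to at least $2\pi$. Suppose a round starts at $\theta=R(\cos\sigma_0,\sin\sigma_0)$. Let $\sigma$ be $\sigma_0$ plus the sum of the $\beta$ so far in that round. Each step rotates $\theta$ through the angle $\beta$, with an error of $O(\beta)$. Throughout the round, therefore,

$$\theta=R(\cos\sigma,\sin\sigma)+O(1), \tag{12}$$

and the increment of $p$ before clipping is $\beta\,[R(-\sin\sigma,\cos\sigma)+O(1)]$.

Suppose that $1/(4\kappa)\le R\le1/(2\kappa)$, and let $\epsilon=\kappa^{1/3}$. Call a step *good* if its starting angle $\sigma$ is at least $2\epsilon$ from $\sigma_0$ and from every multiple of $\pi/2$. The other steps have $\sum\beta=O(\epsilon)$.

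Before a good step, the steps starting in $[\sigma-\epsilon,\sigma)$ push each coordinate of $p$ in a constant direction, by at least $\beta R\epsilon/2$ each. The total push is at least $R\epsilon(\epsilon-3\kappa^2)/2$, which exceeds 2 for small $\kappa$. So a good step starts with $p=(-\operatorname{sgn}\sin\sigma,\ \operatorname{sgn}\cos\sigma)$, and

$$\theta\cdot\delta=R\,F(\sigma)+O(1),\qquad F(\sigma)=|\cos\sigma|+\frac{d}{d\sigma}\big(|\sin\sigma|+|\cos\sigma|\big).$$

Over a period, $F$ has bounded variation and integral 4, so its Riemann sum over the round is $4+O(\kappa^2)$. On every step, $\theta\cdot\delta=O(R)$. Using inequality 11 to exchange $\beta$ for $\alpha$, we obtain $\sum\alpha\,\theta\cdot\delta=R\,(4+O(\epsilon))$ over the round.

Since $\theta\cdot J\theta=0$, equation 10 gives

$$|\theta'|^2-|\theta|^2=2\alpha\,\theta\cdot\delta-2\beta\kappa|\theta|^2+O(\beta^2R^2).$$

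The change in $|\theta|^2$ over the round is thus $2R\,(4-2\pi\kappa R+O(\epsilon))$. This is positive for small $\kappa$, because $2\pi\kappa R\le\pi<4$.

A round starting with $1/(4\kappa)\le|\theta|\le1/(2\kappa)$ therefore increases $|\theta|$, and by equation 12 no round changes it by more than $O(1)$. By induction, every round starts with $|\theta|\ge1/(2\kappa)-O(1)\ge1/(4\kappa)$. Since the $\phi_t$ span the plane, the predictions $\phi_t\cdot\theta$ do not all tend to zero. ∎
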